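# Coded Compressive Sensing Below the Singleton Bound: The Value of Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded compressive sensing recovers a $k$-sparse vector in $\{0,\dots,q-1\}^n$ by first computing a noiseless syndrome from sawtooth-quantized measurements. For large $q$, the Reed–Solomon syndrome consists of $2k$ symbols of size about $q$, which is optimal over a finite field. We ask whether a shorter syndrome exists when the signal is treated as a nonnegative integer vector and the syndrome may lie in any finite abelian group. We give an explicit syndrome of $2k-\frac12$ symbols for every $k$ and $n>2k$. This length is exactly optimal among decoders that are stable against small negative entries. Without stability, the largest saving over all $n>2k$ is $\Theta(\sqrt k)$ symbols, while the saving is at most $1+o(1)$ symbols as $n$ grows. The results extend the $q^{3/2}$ law of Stein and Hickerson for lattice packings of semicrosses from one error to any number of errors.

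## I. Introduction

Compressive sensing identifies a sparse vector from a few linear measurements. If one matrix must serve all $k$-sparse vectors, the basic threshold is $2k$ measurements. Over a finite field this is the Singleton bound. Over the reals, the threshold remains $2k$ for $n>2k$ even if the signal is known to be nonnegative [1].

Lee and Hong [2] studied sparse integer signals observed through Gaussian noise and a $p$-level sawtooth quantizer. Their sensing matrix has lattice codewords as columns. The receiver first removes the noise by compute-and-forward [3] and then decodes a Reed–Solomon syndrome. When the alphabet is larger than $n$, this syndrome has $2k$ symbols.

Their signals are nonnegative integer vectors, but reduction to a finite field discards the order on the integers. The first decoding stage does not require a field, since a nested lattice code can carry any finite abelian group. This suggests the question of this paper: *over all abelian groups, how short can the syndrome of a nonnegative sparse integer signal be?*

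An equivalent problem is to pack $\mathbb Z^n$ by lattice translates of the ball of $k$ asymmetric errors of magnitude less than $q$. Codes over a field give groups of order $O(q^{2k})$ [4], and counting gives the lower bound $\Omega(q^k)$. For $k=1$ and $n\ge3$, Hickerson and Stein [6], following Stein [5], showed that the least order is asymptotic to $2\cos(\pi/n)\,q^{3/2}$. Later work treats $k=n-1$ [7], bounded magnitudes with growing $n$ [8], and perfect packings [9]. For $k\ge2$, $n>2k$ and $q\to\infty$, we know of no improvement on either of the exponents $k$ and $2k$.

We improve both. The exponent $2k-\frac12$ is always achievable, and it is optimal for stable decoding. With no stability requirement, the exponent is at least $2k-\sqrt{8k}$, and the order $\sqrt k$ of this correction is attained when $n$ is close to $2k$. For large $n$ the exponent is at least $2k-1-o(1)$. We do not close the remaining gap of half a symbol in that last case.

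## II. Coded Compressive Sensing over Abelian Groups

This section defines the model and restates recovery as a condition on a lattice. We write $\|\cdot\|$ for the maximum norm. The symbols $O$, $\Omega$ and $\Theta$ applied to functions of $q$ refer to $q\to\infty$ with all other parameters fixed.

### A. Signal Model

The signal $x\in\{0,\dots,q-1\}^n$ has at most $k$ nonzero entries. In units of one quantization step, the measurements are

$$y=\operatorname{round}(\Phi x+\xi)\bmod p,\qquad \Phi\in\mathbb R^{m\times n},\quad \xi\sim\mathcal N(0,\sigma^2I_m).$$

In [2], $q=p$. We allow the two to differ so that fractions of a symbol become visible.

### B. Lattice Dictionaries and Syndromes

Let the columns of $\Phi$ lie in a lattice $\Lambda_1\supseteq p\mathbb Z^m$. The law of $y$ then depends on $x$ only through the class of $\Phi x$ in $G=\Lambda_1/p\mathbb Z^m$. A first stage that can output every class needs $p^m\ge|G|$.

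We therefore call a homomorphism $H:\mathbb Z^n\to G$ into a finite abelian group a *syndrome map*. Its *size* is $N=|G|$, which corresponds to $\log_qN$ symbols.

The map is *exact* if it is injective on the signals above. It is *$K$-stable*, for $K\ge1$, if some decoder $\mathcal D$ satisfies

$$\|\mathcal D(Hx)-x\|\le K\|x^-\|$$

for every $k$-sparse $x\in\mathbb Z^n$ with $\|x\|<q$. Here $x^-$ is the negative part of $x$. A stable map is exact, because $x^-=0$ for nonnegative signals.

### C. Kernel Criterion

Let $\Lambda=\ker H$. For $S\subseteq\{1,\dots,n\}$, let $\Lambda_S$ consist of the vectors of $\Lambda$ supported on $S$. Its index in $\mathbb Z^S$ is at most $N$.

Call a vector *balanced* if it has at most $k$ positive and at most $k$ negative entries. The differences of signals are precisely the balanced integer vectors of norm less than $q$. Hence

$$H\text{ is exact}\iff\text{every nonzero balanced }z\in\Lambda\text{ has }\|z\|\ge q. \tag{1}$$

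## III. Main Results

The first theorem determines the length of a stable syndrome.

**Theorem 1.** *Let $k\ge1$, $n\ge2k+1$, $q\ge2$ and $E=(2n)^{4k}$.*

*(a) Put $b=\lceil2\sqrt{qE^{2k+1}}\,\rceil$. The map*

$$Hx=\sum_{i=1}^n x_i\,b^{2i-2}\bmod (b-1)^{4k-1} \tag{2}$$

*is $E$-stable and has size at most $(4E^{2k+1}q)^{2k-1/2}$. For any fixed $m$, $\sigma$ and $\epsilon\in(0,1)$, it can be computed from $m$ measurements with $p=O(q^{(2k-1/2)/m})$ levels, with error probability at most $\epsilon$ for every $x$.*

*(b) Every $K$-stable syndrome map has size*

$$N\ge\frac{q^{2k-1/2}}{\sqrt2\,(12K)^{2k-1}}.$$

The second theorem drops stability. Let $N^*(n,k,q)$ be the least size of an exact map.

**Theorem 2.** *Let $n\ge2k$.*

*(a) $N^*(n,k,q)=\Omega\big(q^{2k-\sqrt{8k}}\big)$.*

*(b) $N^*(n,k,q)=O\big(q^{n-D/3}\big)$, where $D=\lfloor\sqrt{n/7}\rfloor$.*

*(c) For every $\varepsilon>0$ there is an $n_0(k,\varepsilon)$ such that $N^*(n,k,q)\ge q^{2k-1-\varepsilon}$ for all $n\ge n_0$ and all sufficiently large $q$.*

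Parts (a) and (b), the latter with $n=2k+1$, show that the largest saving over $n>2k$ is $\Theta(\sqrt k)$ symbols.

### A. Proof of Theorem 1(a)

The size bound follows from $b-1\le2\sqrt{qE^{2k+1}}$. The decoder has the two stages of [2].

**Step 1: Computing the syndrome.** Put

$$N=(b-1)^{4k-1},\qquad \beta=\lceil N^{1/m}\rceil,\qquad \Delta=1+\sigma\sqrt{2\ln(2m/\epsilon)},$$

and take $p\ge4\beta\Delta$. Let $\Phi_{ji}$ be $p\beta^{j-1}b^{2i-2}/N$, reduced modulo $p$ to $[-p/2,p/2)$. The columns are codewords of a nested lattice code with cubic shaping. If $Hx=s$, then

$$(\Phi x)_j\equiv p\beta^{j-1}s/N\pmod p.$$

For distinct syndromes $s,s'$, let $t$ be the distance from $(s-s')/N$ to $\mathbb Z$, so that $\beta^{-m}\le t\le\frac12$. The least $j\ge1$ with $\beta^{j-1}t\ge1/(2\beta)$ satisfies $j\le m$ and $\beta^{j-1}t\le\frac12$. In coordinate $j$, the two codewords are therefore at circular distance at least $p/(2\beta)\ge2\Delta$.

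With probability at least $1-\epsilon$, every $|\xi_j|$ is at most $\Delta-1$. Noise and rounding then move each coordinate by less than $\Delta$, and $y$ determines $s$.

**Step 2: Recovering the signal.** We first describe the sparse kernel vectors.

*Claim.* If $z\in\Lambda$ is nonzero and $2k$-sparse, and $\|z\|<2q$, then $z$ has exactly $2k$ nonzero entries. They all have the same sign, and their ratios are at most $E$.

Let $S$ be a $2k$-set containing the support. By Dirichlet's simultaneous approximation theorem, there are integers $1\le\mu\le E^{2k}$ and $u_i,v_i$ such that

$$\mu z_i=u_i+v_ib,\qquad |u_i|<b/E\qquad(i\in S).$$

The choice of $b$ gives $|v_i|\le2qE^{2k}/b+1/E\le b/E$. Consider the nonzero polynomial

$$P(X)=\sum_{i\in S}(u_i+v_iX)X^{2i-2}=\sum_{r=1}^{4k}a_rX^{e_r},\qquad e_1<\dots<e_{4k}<2n.$$

Its Taylor coefficients at $1$ are the integers $c_j=\sum_ra_r\binom{e_r}{j}$. For $j\le4k-2$,

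$$|c_j|\le4k\,(b/E)(2n)^{4k-2}\le b/4<b-1.$$

Since $z\in\Lambda$, the integer $P(b)=\sum_jc_j(b-1)^j$ is divisible by $(b-1)^{4k-1}$. Successive reduction modulo $b-1$ gives $c_0=\dots=c_{4k-2}=0$.

Thus $\sum_ra_rf(e_r)=0$ for every polynomial $f$ of degree at most $4k-2$. This Vandermonde system has a one-dimensional solution space, so

$$a_r=\frac{c}{\prod_{l\ne r}(e_r-e_l)}\qquad\text{for some }c\ne0.$$

The $a_r$ are nonzero and alternate in sign, and their absolute values have ratios at most $(2n)^{4k-1}$. The $v_i$ are the even-indexed $a_r$, so they are nonzero integers of one sign. Since $|u_i|<b/2$, the quotient $\mu z_i/(v_ib)$ lies between $\frac12$ and $\frac32$. The claim follows because $3(2n)^{4k-1}\le E$.

The decoder outputs a $k$-sparse integer vector $\hat x$ with $\|\hat x\|<q$ and $H\hat x=Hx$ that minimizes $\|\hat x^-\|$. Suppose $\hat x\ne x$, and apply the claim to $z=x-\hat x$. The two supports are disjoint, one vector has $k$ positive entries, and the other has $k$ negative entries. By minimality, the negative one is $x$. Hence

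$$\|z\|\le E\min_{z_i\ne0}|z_i|\le E\|x^-\|.\qquad\blacksquare$$

### B. Proof of Theorem 1(b)

The following lemma extends the elimination argument used for $k=1$ in [5], [6].

**Lemma 1.** *Let $H$ be exact and $|T|=2k+1$. If $z,z'\in\Lambda_T$ are linearly independent, then $2\|z\|\|z'\|\ge q$.*

*Proof.* We may assume $\|z\|<q$, so $z$ is unbalanced by (1). On the unit circle of the plane spanned by $z$ and $z'$, let $U$ be the set of vectors with at least $k+1$ positive entries. The sets $U$ and $-U$ are open, nonempty and disjoint. By connectedness, $U$ has a boundary point $w$. It lies in neither set, so it is balanced.

The sign pattern is not constant near $w$. Hence some coordinate $j$ vanishes at $w$ but not on the whole plane. Then $w$ is proportional to the nonzero vector $z'_jz-z_jz'\in\Lambda$, whose norm is at most $2\|z\|\|z'\|$. Now apply (1). ∎

Let $H$ be $K$-stable and let $|S|=2k$.

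**Step 1: Short kernel vectors have a strong majority.** Let $z\in\Lambda_S$ with $0<\|z\|<q$, and put $\theta=\|z\|/(2K)$. Then $z$ has $k+1$ entries that are at least $\theta$, or $k+1$ entries that are at most $-\theta$.

Indeed, write $z=x-x'$, where $x$ carries the $k$ largest entries of $z$ on $S$. If neither alternative held, both $\|x^-\|$ and $\|x'^-\|$ would be less than $\theta$. Since $Hx=Hx'$, stability would give $\|z\|<2K\theta$, which is false.

**Step 2: There is only one short direction.** Suppose $\Lambda_S$ contains two independent vectors of norm at most $r<q/(12K)$. Every point of their plane is within distance $r$ of $\Lambda_S$.

In this plane, follow the curve $\|w\|=q/2$ from a point to its negative, in steps of norm at most $r$. Rounding to $\Lambda_S$ gives a sequence from some $z$ to $-z$. All its norms lie between $q/4$ and $q$, and all its steps have norm at most $3r$.

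By Step 1, two consecutive vectors have majorities of opposite sign. These majorities share a coordinate, in which the vectors differ by at least $q/(4K)>3r$. This is a contradiction.

**Step 3: Elimination.** Let $\lambda_1\le\dots\le\lambda_{2k}$ be the successive minima of $\Lambda_S$ in the maximum norm. Minkowski's second theorem gives $\lambda_1\cdots\lambda_{2k}\le\det\Lambda_S\le N$. Step 2 gives $\lambda_2\ge q/(12K)$. So every $2k$-set supports a nonzero kernel vector of norm at most

$$\ell=N(12K/q)^{2k-1}.$$

Fix a set $T$ of size $2k+1$ and such a vector $z$ supported in $T$. Choose $i$ with $z_i\ne0$, and another such vector $z'$ supported in $T\setminus\{i\}$. The two are independent, so Lemma 1 gives $2\ell^2\ge q$. This is the stated bound. ∎

### C. Proof of Theorem 2(a)

Without stability, a path of kernel vectors may jump over the balanced region. The next lemma shows that several coordinates must then change sign together.

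**Lemma 2.** *Let $H$ be exact, $|S|=s\le2k$ and $h=2k+2-s$. Let $R\ge1$ be an integer, and let $z,z'\in\Lambda_S$ have norms less than $q/(2R)$, with $z\ne0$. There are integers $u$ and $v\ge0$ with $\max(|u|,v)=R$, and a set $J\subseteq\operatorname{supp}z\cup\operatorname{supp}z'$ of size $h$, such that*

$$|uz_i+vz'_i|\le\max(|z_i|,|z'_i|)\qquad(i\in J).$$

*Proof.* The $4R+1$ admissible pairs $(u,v)$ form a path of unit steps from $(R,0)$ to $(-R,0)$. By (1), each vector $uz+vz'$ is zero or unbalanced.

If one of them is zero, choose any $h$-subset $J$ of $\operatorname{supp}z$. This is possible because $s\ge|\operatorname{supp}z|\ge k+1$, which implies $h\le k+1$.

Otherwise, two consecutive vectors have $k+1$ positive and $k+1$ negative entries, respectively. At least $h$ coordinates change sign between them, and the two vectors differ by $\pm z$ or $\pm z'$. ∎

Take $h=\lceil\sqrt{2k+2}\rceil$ and a set $S$ of size $s=2k+2-h$. Then

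$$s(1-1/h)=2k+3-h-\frac{2k+2}{h}>2k+2-2\sqrt{2k+2}\ge2k-\sqrt{8k}.$$

Fix $\gamma>1/h$ with $s(1-\gamma)\ge2k-\sqrt{8k}$, and an integer $R$ such that

$$(4R+1)\,4^sR^{-\gamma h}<\tfrac23. \tag{3}$$

Let $q\ge3$ and $Q=q/(3R)$. For $\alpha\in[1/R,Q]^S$, define

$$\mathcal K(\alpha)=\{z\in\Lambda_S:\ |z_i|\le\alpha_i\text{ for all }i\in S\}.$$

Choose $\alpha$ maximizing $|\mathcal K(\alpha)|/\prod_i\alpha_i^\gamma$. A maximizer exists by upper semicontinuity. We show that $\mathcal K(\alpha)=\{0\}$.

Suppose not, and draw $z,z'$ independently and uniformly from $\mathcal K(\alpha)$. With probability at least $\frac23$, we have $z\ne0$. In that case Lemma 2 supplies $(u,v)$ and an $h$-set $J\subseteq\{i:\alpha_i\ge1\}$ with

$$|uz_i+vz'_i|\le\alpha_i\qquad(i\in J). \tag{4}$$

Fix such a triple $(u,v,J)$. Assume $|u|=R$; the case $v=R$ is the same with $z$ and $z'$ exchanged. Let $\alpha'_i=\alpha_i/R$ on $J$, and $\alpha'_i=\alpha_i$ elsewhere.

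Given $z'$, condition (4) confines $z$ to a box with side lengths $2\alpha'_i$. Halve every side. Within each of the $2^s$ pieces, differences of lattice points lie in $\mathcal K(\alpha')$. By the maximality of $\alpha$, the probability of (4) is therefore at most

$$2^s\,\frac{|\mathcal K(\alpha')|}{|\mathcal K(\alpha)|}\le2^sR^{-\gamma h}.$$

There are at most $(4R+1)2^s$ triples, so the union bound contradicts (3).

Hence $|\mathcal K(\alpha)|=1$, and maximality gives

$$|\mathcal K(Q,\dots,Q)|\le(QR)^{\gamma s}\le q^{\gamma s}.$$

On the other hand, at least $Q^s/N$ integer points of $[0,Q]^S$ share a syndrome, so $|\mathcal K(Q,\dots,Q)|\ge Q^s/N$. Therefore $N\ge(3R)^{-s}q^{s(1-\gamma)}$. ∎

### D. Proof of Theorem 2(b)

We construct a lattice in which the first nonzero digit decides the majority sign. Lexicographic digit constructions occur in the work of Gowers and Long on increasing sequences of tuples [10]. Here the other coordinates are also arranged in pairs whose signs cancel. The case $D=0$ is trivial, so let $D\ge1$.

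**Step 1: A lattice of rank $D$.** Reserve $D$ coordinates, and group the others into $W=\lfloor(n-D)/2\rfloor\ge3D^2$ pairs. A leftover coordinate is set to zero. Give pair $r$ a level $t(r)\in\{0,\dots,D\}$, with exactly $3D$ pairs on each positive level.

For $d\in\mathbb Z^D$, put $d_0=0$ and

$$f_r(d)=\sum_{1\le j<t(r)}c_{rj}d_j,\qquad g_r(d)=\sum_{j=1}^Dr^{j-1}d_j.$$

Regard the $c_{rj}$ first as indeterminates. Then fix integer values at which every minor of the coefficient matrix of the $f_r$ is nonzero, unless that minor vanishes identically. This is the nonsingularity condition used for linear tree codes [11].

Let $A$ be the largest coefficient sum of any $g_r$, and let $B=\lceil(2Aq)^{1/3}\rceil$. Define $z(d)\in\mathbb Z^n$ as follows. The reserved coordinates are $B^2d_1,\dots,B^2d_D$, and the two coordinates of pair $r$ are

$$Bd_{t(r)}\pm\big(B^2f_r(d)+g_r(d)\big).$$

These vectors form a lattice $L$ of rank $D$, with a basis of vectors of length $O(q^{2/3})$.

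**Step 2: Short vectors are unbalanced.** Suppose $d\ne0$ and $\|z(d)\|<q$. The reserved coordinates give $|d_j|<B/(2A)$, so $|g_r(d)|<B/2$. Let $d_\tau$ be the first nonzero digit. Replacing $d$ by $-d$ if necessary, assume $d_\tau>0$. There are three kinds of pairs.

- If $t(r)<\tau$, the pair equals $\pm g_r(d)$. It has one positive entry unless $g_r(d)=0$.
- If $t(r)=\tau$, the pair equals $Bd_\tau\pm g_r(d)$. Both entries are positive.
- If $t(r)>\tau$ and $f_r(d)\ne0$, the term $B^2f_r(d)$ dominates. The pair has one positive entry.

At most $D-1$ of the $g_r(d)$ vanish, because they are values of a nonzero polynomial of degree less than $D$.

Also, at most $D-1$ of the $f_r(d)$ with $t(r)>\tau$ vanish. Suppose otherwise, and call $t(r)-\tau$ the length of row $r$. Let $l$ be the least positive integer such that at least $l$ vanishing rows have length at most $l$. Order $l$ such rows by length. By minimality, the $i$th has length at least $i$. On columns $\tau,\dots,\tau+l-1$, these rows form a square matrix whose diagonal entries are among the $c_{rj}$. That matrix is nonsingular by our choice, yet it annihilates $(d_\tau,\dots,d_{\tau+l-1})\ne0$. This is a contradiction.

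The number of positive entries of $z(d)$ is thus at least

$$W+3D-2(D-1)>n/2\ge k.$$

**Step 3: Completion to full rank.** Take an orthonormal basis of $L^\perp$ and multiply it by $2nq$. Round these vectors to integer vectors $w_1,\dots,w_{n-D}$, with Euclidean errors at most $\sqrt n$. For a nonzero integer vector $a$, the projection of $\sum_ja_jw_j$ onto $L^\perp$ has Euclidean length at least

$$(2nq-n)\|a\|_2>q\sqrt n.$$

So the lattice $\Lambda$ generated by $L$ and the $w_j$ has full rank, and each of its vectors of norm less than $q$ lies in $L$. By (1), the quotient map $\mathbb Z^n\to\mathbb Z^n/\Lambda$ is exact. Hadamard's inequality bounds its size by $O(q^{2D/3}q^{n-D})=O(q^{n-D/3})$. ∎

### E. Proof of Theorem 2(c)

We may assume $\varepsilon<1$. Suppose an exact map has size $N<q^{2k-1-\varepsilon}$. Put $\eta=\varepsilon/(2k-1)$ and $\kappa=q^{\eta/2}$. By the pigeonhole principle, every $(2k-1)$-set $S$ supports a nonzero $z^S\in\Lambda$ with

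$$\|z^S\|\le N^{1/(2k-1)}<q^{1-\eta}.$$

**Step 1: Homogeneous magnitudes.** Color $S$ by the sequence $(\lfloor\log_\kappa|z^S_i|\rfloor)_{i\in S}$, listed in increasing order of $i$, with a separate symbol for zero entries. There are at most $(2/\eta+2)^{2k-1}$ colors, whatever $q$ is. By Ramsey's theorem, if $n\ge n_0(k,\varepsilon)$, some $2k$-set $T$ has all its $(2k-1)$-subsets of one color.

Relabel $T$ in order as $\{1,\dots,2k\}$, and write $z^{(j)}=z^{T\setminus\{j\}}$. Let $M_a=\max_j|z^{(j)}_a|$. Whenever $M_a>0$, define a row vector $\rho_a$ by

$$\rho_a(j)=z^{(j)}_a/M_a.$$

Then $\|\rho_a\|=1$ and $\rho_a(a)=0$. The values $|\rho_a(j)|$ with $j<a$ are all zero or within a factor $\kappa$ of one another. The same holds for $j>a$.

**Step 2: No two rows are nearly parallel.** Let $a<a'$ with $M_a,M_{a'}>0$, and let $\delta$ be the largest absolute value of a $2\times2$ minor of the rows $\rho_a,\rho_{a'}$. We show that $\delta\ge1/(2\kappa)$.

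Using column $a$ and a column where $|\rho_a|=1$ gives $|\rho_{a'}(a)|\le\delta$. Similarly, $|\rho_a(a')|\le\delta$. By Step 1,

$$|\rho_{a'}(j)|\le\kappa\delta\quad(j<a'),\qquad|\rho_a(j)|\le\kappa\delta\quad(j>a).$$

If $\kappa\delta<\frac12$, then $|\rho_a|$ equals $1$ at some $j<a$, and $|\rho_{a'}|$ equals $1$ at some $j'>a'$. The minor on these two columns has absolute value at least $\frac34>\delta$, a contradiction.

**Step 3: A path on which signs change one at a time.** Draw all $c_j,c'_j$ independently and uniformly from $\{1,\dots,4k^2\}$, and put

$$z=\sum_jc_jz^{(j)},\qquad z'=\sum_jc'_jz^{(j)}.$$

The quantity $(z_az'_{a'}-z_{a'}z'_a)/(M_aM_{a'})$ is a bilinear form in $(c,c')$. By Step 2, it has a coefficient of absolute value at least $1/(2\kappa)$.

An affine function whose slope has absolute value at least $t$ is smaller than $t/2$ in absolute value at no more than one integer. Applying this first to one $c'_{j'}$ and then to one $c_j$ shows that

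$$|z_az'_{a'}-z_{a'}z'_a|\ge\frac{M_aM_{a'}}{8\kappa} \tag{5}$$

fails with probability at most $1/(2k^2)$. There are fewer than $2k^2$ pairs, so some choice satisfies (5) for all of them. At least $k+1\ge2$ of the $M_a$ are positive, so $z\ne0$.

Put $C=8k^3$, so that $|z_a|,|z'_a|\le CM_a$. Apply Lemma 2 on $T$, with $h=2$ and $R=\lfloor q^\eta/(2C)\rfloor$. It gives coordinates $a<a'$ with $M_a,M_{a'}>0$, and integers $u,v$ with $\max(|u|,|v|)=R$, such that

$$|uz_i+vz'_i|\le CM_i\qquad(i=a,a').$$

Eliminating $u$ or $v$ yields

$$R\,|z_az'_{a'}-z_{a'}z'_a|\le2C^2M_aM_{a'}.$$

Together with (5), this gives $R\le16C^2q^{\eta/2}$, which is false for large $q$. ∎

**Remark 1 (One sign pattern is worth exactly half a symbol).** Recovering all signed $k$-sparse signals of norm less than $q$ requires $N\ge q^{2k}$, because $H$ must be injective on $\{0,\dots,q-1\}^{2k}$. Now exclude only the signals with $k$ negative entries. For $n>2k$, the least size becomes $\Theta(q^{2k-1/2})$, with no stability assumption.

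For the upper bound, the decoder of Section III-A errs only on excluded signals.

For the lower bound, the splitting $z=x-x'$ of Section III-B shows that no $2k$-sparse kernel vector of norm less than $q$ has mixed signs. Suppose two independent vectors of $\Lambda_S$, with $|S|=2k$, have norms less than $q/4$. Their plane contains vectors $w,w'$ of norm $1$ with $w_i=1$, $w'_i=0$ and $w'_j=-1$ for some $i,j$. Rounding $\frac q4(w+2w')$ to the lattice gives a vector of norm less than $q$ with mixed signs. Hence $\lambda_2\ge q/4$, and Step 3 of Section III-B applies.

**Remark 2 (Number of measurements).** Let $q=p^\nu$ for a fixed positive integer $\nu$, and let $p$ be large. By Theorem 1(a), $\lfloor(2k-\frac12)\nu\rfloor+1$ noisy measurements suffice. A Reed–Solomon syndrome needs at least $2k\nu$ even without noise. For $\nu=3$, the counts are $6k-1$ and $6k$.

**Remark 3 (Complexity and scope).** For each candidate support, the second decoding stage is an integer program in $k+2$ variables. Integer programming in fixed dimension takes polynomial time [12], so this stage is polynomial in $\log q$ for fixed $n$ and $k$. The constant in Theorem 1(a) is $n^{O(k^3)}$, so the gain is established only for very large alphabets. Our lower bounds concern syndrome maps, and hence two-stage decoding with lattice dictionaries.

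## IV. Numerical Example

The sign mechanism in (2) can be checked by hand. Take $k=2$ and $b=1000$. This base is too small for the constants in Theorem 1 and serves only as an illustration. Since

$$999^7=993\;020965\;034979\;006999,$$

the kernel contains

$$z=(6999,\ 34979,\ 20965,\ 993,\ 0,\dots,0).$$

Its nonzero entries are $7b-1$, $35b-21$, $21b-35$ and $b-7$, obtained by pairing consecutive coefficients of $(X-1)^7$. They have order $b$, far below the alphabet size of order $b^2$. The two signals

$$(6999,\ 34979,\ 0,\ 0,\dots)\quad\text{and}\quad(0,\ 0,\ -20965,\ -993,\dots)$$

therefore share a syndrome. But all four entries of $z$ are positive, so $z$ is not a difference of two nonnegative $2$-sparse signals.

The effect of stability appears at $k=87$ and $n=175$. Theorem 1 gives the stable exponent $173\frac12$. Theorem 2(b), with $D=5$, gives an exact map with exponent $173\frac13$. So the stability hypothesis in Theorem 1(b) cannot be removed for all $n>2k$.

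## V. Conclusion

The Singleton bound does not limit coded compressive sensing of nonnegative integer signals. For stable recovery with $n>2k$, the optimal syndrome has exactly $2k-\frac12$ symbols as the alphabet grows. For exact recovery alone, the largest saving is of order $\sqrt k$, and for long signals the exponent lies between $2k-1-o(1)$ and $2k-\frac12$. Whether it tends to $2k-\frac12$ for every $k\ge2$ remains open.
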